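# Cross-validation with refitting for arbitrary norm regularizers in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for regularized least squares usually assume that the penalty weight is set from the unknown noise level. In practice, the weight is chosen by $K$-fold cross-validation and the estimator is then refitted on the full sample. To our knowledge, fast high-dimensional rates for this procedure have been proved only for the Lasso. We analyze it for an arbitrary norm, under Gaussian covariates with arbitrary non-singular covariance. The refitted estimator satisfies the standard error bound of the theoretically tuned estimator, up to a universal constant and a small additive term. The candidate weights may be arbitrarily small, so that nearly interpolating fits are allowed. As consequences, cross-validation attains the minimax rates for low-rank matrix regression with the nuclear norm, for the group Lasso, and for SLOPE. We also show that the natural stronger guarantee is false: for a group Lasso with Gaussian data, refitting can be inconsistent even though the selected fold estimators and the best full-sample candidate are all consistent.

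## 1 Introduction

Least squares with a norm penalty is the standard way to estimate a structured parameter from few observations. The nuclear norm is used for low-rank matrices [6], block norms for group sparsity [14], and the $\ell_1$ and sorted $\ell_1$ norms for sparse vectors [5]. A general theory gives sharp error bounds for such estimators [16], provided that the penalty weight exceeds a threshold determined by the noise. Practitioners rarely compute this threshold. They split the data into $K$ folds, select the weight with the smallest held-out error, and solve the problem again on all the data.

This procedure is hard to analyze for two reasons. The selected weight is often below the theoretical threshold [8], where the usual cone condition on the error is unavailable. Moreover, held-out data certify only the estimators trained on subsamples, and the estimator that is finally reported is never validated.

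Much of the literature avoids the second difficulty by changing the procedure (see [3] for a survey). Lecué and Mitchell [12] prove general oracle inequalities for averages of subsample estimators. Hamidi and Bayati [10] analyze such an average for the nuclear norm. Chaudhuri and Chatterjee [7] study a modified selection rule for signal denoising. For the procedure with refitting, rates have been obtained for the Lasso. Homrighausen and McDonald [11] restrict the candidate weights, and Miolane and Montanari [15] treat isotropic Gaussian designs with dimension proportional to the sample size. The closest result is that of Chetverikov, Liao and Chernozhukov [8]. They allow small weights and non-Gaussian designs, and for $s$-sparse vectors in $\mathbb R^d$ they obtain squared error of order $(s\log d/n)\log(dn)$. See also [1] for recent work on the Lasso. The argument of [8] identifies degrees of freedom with the number of selected variables, which is specific to the $\ell_1$ norm. We know of no corresponding guarantee for the nuclear norm or for general decomposable norms.

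The main contribution of this paper is to provide one for every norm, when the covariates are Gaussian. We show that, simultaneously over all weights, an accurate fold estimator forces the refitted estimator to be comparably accurate, up to the statistical precision of the model. It follows that cross-validation attains this precision, with no multiplicative logarithm. For example, it estimates a $d_1\times d_2$ matrix of rank $r$ with squared error of order $\sigma^2r(d_1+d_2)/n$, from a sample of size proportional to $r(d_1+d_2)$.

The analysis has two parts. For large weights, we compare the two fits using restricted strong convexity and restricted smoothness, in the form with tolerance terms due to Agarwal, Negahban and Wainwright [2]. For small weights these conditions do not suffice, because a fit may nearly interpolate the noise and still predict well [19]. There we show that the error is determined, from above and below, by an effective threshold computed from the training error. If refitting greatly increased the error, it would have to lower this threshold. But we show that it would then absorb more noise, which raises the threshold.

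The second part builds on three existing ideas. The sharp lower bound on training error is a variant of the optimistic rates of Zhou et al. [20]. The relation between error and Gaussian distance appears, at low noise, in Oymak, Thrampoulidis and Hassibi [17]. Lower bounds on the error of under-regularized estimators are the subject of Bellec's noise barrier [4]. The comparison across sample sizes is the new step.

Section 2 describes the procedure and the quantities in our bounds. Section 3 states the main results, their consequences for specific models, and a counterexample that limits them. Section 4 contains the proofs, with three lemmas deferred to the appendix.

## 2 Background and problem formulation

### 2.1 Loss functions, regularization and cross-validation

We observe
$$y_i=\langle x_i,\theta^*\rangle+w_i,\qquad i=1,\dots,n,$$
where the $x_i\sim N(0,\Sigma)$ are independent vectors in $\mathbb R^d$ and $\Sigma\succ0$. Errors are measured in the norm $\|\Delta\|=(\Delta^T\Sigma\Delta)^{1/2}$, so that $\|\theta-\theta^*\|^2$ is the excess prediction risk. We write $\gamma_\ell$ and $\gamma_u$ for the smallest and largest eigenvalues of $\Sigma$, and $\kappa=\gamma_u/\gamma_\ell$. The regularizer $\mathcal R$ is any norm on $\mathbb R^d$, with dual norm $\mathcal R^*$. The symbols $c$, $C$ and $\lesssim$ refer to universal constants.

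Partition $\{1,\dots,n\}$ into $K\ge2$ folds $I_1,\dots,I_K$ of equal size. Let $J_0$ be the full sample, let $J_k=J_0\setminus I_k$, and put $n_j=|J_j|$. For $\lambda>0$ and $j=0,\dots,K$, define
$$\widehat\theta_j(\lambda)\in\arg\min_\theta\Big\{\frac1{2n_j}\sum_{i\in J_j}(y_i-\langle x_i,\theta\rangle)^2+\lambda\mathcal R(\theta)\Big\},\tag{1}$$
with ties broken using only the data in $J_j$. Given a fixed finite set $\Lambda\subset(0,\infty)$, the *cross-validated estimator* is $\widehat\theta_{\rm cv}=\widehat\theta_0(\widehat\lambda)$, where
$$\widehat\lambda\in\arg\min_{\lambda\in\Lambda}\ \sum_{k=1}^K\sum_{i\in I_k}\big(y_i-\langle x_i,\widehat\theta_k(\lambda)\rangle\big)^2 .\tag{2}$$

The noise is independent of the covariates. We condition on it and impose one requirement.

**Definition 1 (Balanced noise).** A non-zero vector $w\in\mathbb R^n$ is *balanced* if $\sum_{i\in I_k}w_i^2\le\frac3{2K}\|w\|_2^2$ for every $k$. Its *level* is $\sigma=\|w\|_2/\sqrt n$.

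With probability at least $1-2Ke^{-cn/K}$, i.i.d. centered Gaussian noise is balanced and $\sigma$ is within a factor of two of its standard deviation. For fixed $K$, the same holds with probability tending to one for any i.i.d. centered noise with finite positive variance.

### 2.2 Gaussian distance and compatibility

The first quantity measures how much noise a given amount of regularization fails to suppress.

**Definition 2 (Gaussian distance).** For $t\ge0$ and $x\sim N(0,\Sigma)$, let
$$D(t)=\mathbb E\sup_{\|\Delta\|\le1}\big\{\langle x,\Delta\rangle-t\mathcal R(\Delta)\big\}.$$

The function $D$ is continuous, convex and non-increasing, and tends to zero at infinity. The supremum is a $1$-Lipschitz function of $\Sigma^{-1/2}x$, and it vanishes when $\mathcal R^*(x)\le t$. By Markov's inequality and Gaussian concentration about the median,
$$D(t)\le1\qquad\text{whenever } t\ge2\,\mathbb E\,\mathcal R^*(x).\tag{3}$$

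The second quantity describes the structure of a target vector.

**Definition 3 (Compatibility).** For $\Psi,a\ge0$, a vector $\bar\theta$ is *$(\Psi,a)$-compatible* with $\mathcal R$ if
$$\mathcal R(\bar\theta+\Delta)-\mathcal R(\bar\theta)\ge\mathcal R(\Delta)-\Psi\|\Delta\|-a\qquad\text{for all }\Delta\in\mathbb R^d.$$

Given such a vector, a threshold $\tau>0$ and a confidence parameter $u$, define the *statistical precision* $\epsilon$ by
$$\epsilon^2=\|\bar\theta-\theta^*\|^2+\frac{\sigma^2}{n}\Big(\tau^2\Psi^2+D(\tau)^2+Ku\Big)+\frac{\sigma\tau a}{\sqrt n}.\tag{4}$$
Apart from the factor $K$, this is the usual error bound for the weight $\lambda\asymp\sigma\tau/\sqrt n$ (see Lemma 2). None of the quantities $\sigma,\tau,\bar\theta,\Psi,a$ is supplied to the procedure.

### 2.3 Some illustrative examples

**Decomposable norms.** Following Negahban et al. [16], suppose that $\mathcal M\subseteq\bar{\mathcal M}$ are subspaces with $\mathcal R(\alpha+\beta)=\mathcal R(\alpha)+\mathcal R(\beta)$ for all $\alpha\in\mathcal M$ and $\beta\in\bar{\mathcal M}^\perp$. Let $\psi=\sup\{\mathcal R(\theta):\theta\in\bar{\mathcal M},\ \|\theta\|_2\le1\}$, and let subscripts denote Euclidean projections. The triangle inequality gives
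$$\begin{aligned}\mathcal R(\bar\theta+\Delta)&\ge\mathcal R(\bar\theta_{\mathcal M})+\mathcal R(\Delta_{\bar{\mathcal M}^\perp})-\mathcal R(\bar\theta_{\mathcal M^\perp})-\mathcal R(\Delta_{\bar{\mathcal M}})\\&\ge\mathcal R(\bar\theta)+\mathcal R(\Delta)-2\mathcal R(\bar\theta_{\mathcal M^\perp})-2\mathcal R(\Delta_{\bar{\mathcal M}}).\end{aligned}$$
Hence every $\bar\theta$ is compatible, with
$$\Psi=2\psi/\sqrt{\gamma_\ell},\qquad a=2\mathcal R(\bar\theta_{\mathcal M^\perp}).\tag{5}$$
For the nuclear norm and a matrix $\bar\theta$ of rank $r$, the standard subspaces [16] give $a=0$ and $\psi\le\sqrt{2r}$. For a sum of Euclidean norms over disjoint groups, with $s$ groups active, they give $a=0$ and $\psi=\sqrt s$.

**The sorted $\ell_1$ norm.** SLOPE uses $\mathcal R(\theta)=\sum_j\omega_j|\theta|_{(j)}$, where $\omega_j=\sqrt{\log(2d/j)}$ and $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$. Let $\bar\theta$ be supported on a set of size $s$. As in [5], assign the first $s$ weights to this set in the order of $|\bar\theta|$, and the other weights to its complement in the order of $|\Delta|$. This gives
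$$\mathcal R(\bar\theta+\Delta)\ge\mathcal R(\bar\theta)-\sum_{j\le s}\omega_j|\Delta|_{(j)}+\sum_{j>s}\omega_j|\Delta|_{(j)}.$$
By Cauchy–Schwarz, $\bar\theta$ is compatible with $a=0$ and $\Psi^2=4s\log(2ed/s)/\gamma_\ell$.

## 3 Main results and some consequences

In Sections 3.1–3.3, the noise $w$ is fixed and balanced, $\bar\theta$ is $(\Psi,a)$-compatible, and $\delta\in(0,1/2]$. Probabilities refer to the covariates.

### 3.1 Guarantees for refitting and cross-validation

Our first result compares the full-sample regularization path with that of a single training sample.

**Theorem 1 (Refitting).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose that $u\ge\log(n/\delta)$ and $\epsilon\le c_0\sigma$. Then, with probability at least $1-\delta$,*
$$\|\widehat\theta_0(\lambda)-\theta^*\|\le C_0\big(\|\widehat\theta_k(\lambda)-\theta^*\|+\epsilon\big)$$
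*simultaneously for all $\lambda>0$ and $k\in\{1,\dots,K\}$ such that $\|\widehat\theta_k(\lambda)-\theta^*\|\le c_0\sigma$.*

Held-out data control the fold errors, and so we obtain a guarantee for the procedure (2).

**Theorem 2 (Cross-validation).** *There are universal constants $c_1,C_1>0$ with the following property. Suppose that $u\ge\log(n|\Lambda|/\delta)$, that $\epsilon\le c_1\sigma$, and that*
$$\Lambda\cap\big[\,4\sigma\tau/\sqrt n,\ 8\sigma\tau/\sqrt n\,\big]\ne\emptyset.\tag{6}$$
*Then $\|\widehat\theta_{\rm cv}-\theta^*\|\le C_1\epsilon$ with probability at least $1-2\delta$.*

**Remarks.** Condition (6) asks only that one candidate has the right order of magnitude. The other candidates are unrestricted. The dyadic grid $\{2^l:|l|\le L\}$ satisfies (6) whenever $2^{-L}\le4\sigma\tau/\sqrt n\le2^L$, and its size enters the bound only through $\log L$. The parameters $(\bar\theta,\Psi,a,\tau)$ may be optimized subject to (6). The condition $\epsilon\le c_1\sigma$ is the usual sample size requirement. The constants do not depend on $K$, on $\Sigma$ or on the norm.

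In each corollary we specify $\tau$, assume (6), and set $u=\log(n|\Lambda|/\delta)$. Each bound holds with probability at least $1-2\delta$, provided that its right-hand side is at most $c\sigma^2$.

**Corollary 1 (Decomposable norms).** *Let $\mathcal R$ be decomposable as in Section 2.3, and let $\tau=2\,\mathbb E\,\mathcal R^*(x_1)$. Then*
$$\|\widehat\theta_{\rm cv}-\theta^*\|^2\lesssim\frac{\sigma^2\tau^2\psi^2}{\gamma_\ell\, n}+\frac{\sigma\tau}{\sqrt n}\,\mathcal R(\theta^*_{\mathcal M^\perp})+\frac{\sigma^2Ku}{n}.$$

The first two terms are the estimation and approximation errors that appear in [16] for a theoretically chosen weight. The trivial pair $\mathcal M=\bar{\mathcal M}=\{0\}$ is admissible for every norm. It yields the rate $\sigma\tau\mathcal R(\theta^*)/\sqrt n$, with no dependence on $\gamma_\ell$.

### 3.2 Low-rank matrix regression

Let $\theta^*$ be a $d_1\times d_2$ matrix with singular values $s_1\ge s_2\ge\cdots$, and let $\mathcal R$ be the nuclear norm.

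**Corollary 2 (Nuclear norm).** *With $\tau=2\sqrt{\gamma_u}(\sqrt{d_1}+\sqrt{d_2})$,*
$$\|\widehat\theta_{\rm cv}-\theta^*\|^2\lesssim\sum_j\min\Big\{\gamma_us_j^2,\ \frac{\kappa\sigma^2(d_1+d_2)}n\Big\}+\frac{\sigma^2Ku}n .$$

For $\Sigma=I$, the sum is the ideal risk of Candès and Plan [6]. For a matrix of rank $r$, it is at most $\kappa\sigma^2r(d_1+d_2)/n$, which is the minimax rate under Gaussian noise when $\kappa$ is bounded [6]. The last term is of no larger order as long as $Ku\lesssim r(d_1+d_2)$.

### 3.3 Group-sparse and sparse regression

**Corollary 3.**

*(a) Group Lasso. Let $\mathcal R$ be the sum of Euclidean norms over $G$ disjoint groups of size $p$. Suppose that $\theta^*$ has at most $s$ non-zero groups, where $1\le s\le G$. With $\tau=\sqrt{\gamma_u}\big(\sqrt p+\sqrt{2\log(eG/s)}\big)$,*
$$\|\widehat\theta_{\rm cv}-\theta^*\|^2\lesssim\frac{\sigma^2}n\Big\{\kappa s\big(p+\log(eG/s)\big)+Ku\Big\}.$$

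*(b) SLOPE. Let $\mathcal R$ be the sorted $\ell_1$ norm. Suppose that $\theta^*$ has at most $s$ non-zero entries, where $1\le s\le d$. With $\tau=4\sqrt{\gamma_u}$,*
$$\|\widehat\theta_{\rm cv}-\theta^*\|^2\lesssim\frac{\sigma^2}n\Big\{\kappa s\log(ed/s)+Ku\Big\}.$$

For bounded $\kappa$, the leading terms are again the minimax rates [14, 5]. The case $p=1$ is the Lasso. There the bound is smaller than that of [8], although [8] covers more general designs.

### 3.4 Failure of the oracle inequality

One might hope to replace $\epsilon$ in Theorem 2 by the error of the best candidate, or to keep only the term $\sigma^2Ku/n$ of $\epsilon^2$ in Theorem 1. Neither is possible.

**Theorem 3.** *Fix $K\ge2$. There is a constant $c_K>0$ and a sequence of problems, with Gaussian covariates, i.i.d. $N(0,1)$ noise, a weighted group Lasso penalty with two groups, and $|\Lambda|=2$, such that with probability tending to one,*
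$$\max_{1\le k\le K}\|\widehat\theta_k(\widehat\lambda)-\theta^*\|^2\le\frac5{\sqrt n},\qquad\min_{\lambda\in\Lambda}\|\widehat\theta_0(\lambda)-\theta^*\|^2\le\frac5{\sqrt n},\qquad\|\widehat\theta_{\rm cv}-\theta^*\|\ge c_K .$$

Thus convexity and Gaussian data do not by themselves make refitting safe. Some structural condition, such as the smallness of $\epsilon$, is needed.

## 4 Proofs

For Theorems 1 and 2, we may assume that $\Sigma=I$ and $\sigma=1$. To arrange this, substitute $\Sigma^{1/2}\theta$ for $\theta$, which replaces $\mathcal R$ by another norm and preserves $D$ and compatibility. Then divide $y,w,\theta^*,\bar\theta,a,\lambda$ by $\sigma$. In these proofs, $\|\cdot\|$ is therefore the Euclidean norm.

Put $\mu=\tau/\sqrt n$. Definition (4) implies
$$\|\bar\theta-\theta^*\|\le\epsilon,\quad\mu\Psi\le\epsilon,\quad\mu a\le\epsilon^2,\quad D(\tau)\le\epsilon\sqrt n,\quad 2u\le\epsilon^2n.\tag{7}$$
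Let $\sigma_j^2=n_j^{-1}\sum_{i\in J_j}w_i^2$. Since $1-\frac3{2K}\ge(1-\frac1K)^2$, balance gives
$$n_j\ge n/2,\qquad \tfrac12\le\sigma_j^2\le2,\qquad\sigma_j^2/n_j\ge1/n,\qquad\sigma_0=1 .\tag{8}$$
Constants denoted by $C$ do not depend on $c_0$ or $c_1$, which are chosen last.

When a sample $J_j$ is fixed, we write $N=n_j$, and let $X,y,w$ be its design matrix, responses and noise. We also set
$$|\Delta|_j=\|X\Delta\|/\sqrt N,\qquad\xi_j=X^T(y-X\bar\theta)/N,\qquad T=\{t\ge0:D(t)\le2\sqrt n\}.$$
For a unit vector $v\in\mathbb R^N$, let $b(v)$ be the length of its component orthogonal to $w$. With a minimizer $\widehat\theta=\widehat\theta_j(\lambda)$ we associate
$$\widehat\Delta=\widehat\theta-\bar\theta,\qquad E=\|\widehat\theta-\theta^*\|,\qquad S=\|y-X\widehat\theta\|/\sqrt N .$$
Thus $E$ is the error and $S^2$ is the training error. Optimality provides $z\in\partial\mathcal R(\widehat\theta)$ with
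$$\lambda z=X^T(y-X\widehat\theta)/N=\xi_j-X^TX\widehat\Delta/N,\qquad\mathcal R^*(z)\le1.\tag{9}$$
Since $\langle z,\widehat\Delta\rangle\ge\mathcal R(\widehat\theta)-\mathcal R(\bar\theta)$, compatibility and (7) give
$$\mu\langle z,\widehat\Delta\rangle\ge\mu\mathcal R(\widehat\Delta)-\epsilon(\|\widehat\Delta\|+\epsilon).\tag{10}$$

### 4.1 Proof of Theorem 1

The proof uses three lemmas, proved in Appendix A. The first contains all of the probability.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for every sample $J_j$. We have $y\ne0$, and for all $\Delta,\theta\in\mathbb R^d$ and all unit vectors $v\in\mathbb R^N$:*

*(a)* $\big|\,|\Delta|_j-\|\Delta\|\,\big|\le C\big(\mu\mathcal R(\Delta)+\epsilon\|\Delta\|\big)$.

*(b)* $|\langle\xi_j,\Delta\rangle|\le3\mu\mathcal R(\Delta)+C\epsilon\|\Delta\|$.

*(c)* $|\langle v,X(\bar\theta-\theta^*)\rangle|/\sqrt N\le\epsilon\,(b(v)+C\epsilon)$.

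*(d) For all $t\in T$, with $\rho=\|\theta-\theta^*\|$,*
$$\frac{\|y-X\theta\|}{\sqrt N}\ge\sqrt{\sigma_j^2+\rho^2}-\frac{t\,\mathcal R(\theta-\bar\theta)}{\sqrt N}-(\rho+\epsilon)\Big(\frac{D(t)}{\sqrt N}+C\epsilon\Big).$$

*(e) If $\mathcal R^*(X^Tv)\le t$, then $D(t)/\sqrt N\le b(v)+C\epsilon$.*

Part (a) is restricted strong convexity and smoothness with tolerance, in the sense of [2]. In part (d), it is essential that the first two terms on the right have coefficient exactly one. From now on we work on the event of Lemma 1.

**Lemma 2 (Large weights).** *If $\lambda\ge4\mu$, then $\mu\mathcal R(\widehat\Delta)\le C\epsilon(\|\widehat\Delta\|+\epsilon)$. If $4\mu\le\lambda\le8\mu$, then also $E\le C\epsilon$ and $S\le\sigma_j+C\epsilon$.*

**Lemma 3 (Small weights).** *Let $0<\lambda<4\mu$. Then $0<S\le\sigma_j+C\epsilon$. Define the effective threshold $t$ and the quantities $q,P$ by*
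$$t=\lambda\sqrt N/S,\qquad q=D(t)/\sqrt N,\qquad P=\mathcal R(\widehat\Delta)/\sqrt N .$$
*Then $t\in T$, and:*

*(a)* $q\le\min\{2,\,C(E+\epsilon)\}$ *and* $\min\{E,1\}\le C(q+\epsilon)$.

*(b)* $S\le\sigma_j-tP+C\epsilon(E+\epsilon)$.

*(c) For every $t'\in T$,*
$$(t'-t)P\ge\frac{E^2}{3+E}-(E+\epsilon)\Big(\frac{D(t')}{\sqrt N}+C\epsilon\Big).$$

Fix $\lambda$ and $k$ with $E_k\le c_0$. Subscripts $0$ and $k$ indicate the sample.

**Large weights.** Suppose that $\lambda\ge4\mu$. Put
$$\Gamma=\widehat\Delta_0-\widehat\Delta_k,\qquad U=\|\widehat\Delta_k\|+\epsilon,\qquad V=\|\widehat\Delta_0\|+U.$$
Subdifferentials are monotone, so $\langle z_0-z_k,\Gamma\rangle\ge0$. Substituting (9) and applying Cauchy–Schwarz gives
$$|\Gamma|_0^2\le\langle\xi_0-\xi_k,\Gamma\rangle+|\widehat\Delta_k|_0|\Gamma|_0+|\widehat\Delta_k|_k|\Gamma|_k .$$
Lemma 2 gives $\mu\mathcal R(\widehat\Delta_k)\le C\epsilon U$ and $\mu\mathcal R(\Gamma)\le C\epsilon V$. For $j\in\{0,k\}$, Lemma 1(a,b) then gives
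$$|\widehat\Delta_k|_j\le CU,\qquad|\Gamma|_j\le CV,\qquad|\langle\xi_j,\Gamma\rangle|\le C\epsilon V.$$
Hence $|\Gamma|_0^2\le CUV$. By Lemma 1(a) again,
$$V\le\|\Gamma\|+2U\le C\sqrt{UV}+C\epsilon V+2U .$$
For small $c_0$ this implies $V\le CU$, and therefore $E_0\le C(E_k+\epsilon)$.

**Small weights.** Suppose that $\lambda<4\mu$. Let $A\ge1$ bound all the constants in Lemmas 1 and 3, and put $\eta=E_k+\epsilon\le2c_0$. We claim that
$$q_0\le256A^2\eta.\tag{11}$$
Given (11), Lemma 3(a) yields $\min\{E_0,1\}\le257A^3\eta$. For small $c_0$ the right-hand side is below one, and the theorem follows.

Assume that (11) fails. We derive a contradiction in three steps.

*Step 1: the refit has the lower threshold and a much larger value of $P$.* By Lemma 3(a),
$$D(t_k)/\sqrt n\le q_k\le A\eta<q_0=D(t_0)/\sqrt n,$$
so $t_0<t_k$. The same lemma gives $E_0+\epsilon\ge q_0/A>2\epsilon$ and $q_0\le2$. Consequently,
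$$E_0\ge\epsilon,\qquad E_0\ge\frac{q_0}{2A}\ge128A\eta,\qquad\frac{E_0}{3+E_0}\ge\frac{\min\{E_0,1\}}4\ge\frac{q_0}{8A}.\tag{12}$$
Apply Lemma 3(c) to the full sample with $t'=t_k$. This gives
$$(t_k-t_0)P_0\ge\frac{E_0q_0}{8A}-4AE_0\eta\ge\frac{E_0q_0}{16A}.\tag{13}$$
Next apply it to the sample $J_k$ with $t'=t_0$. Since $D(t_0)/\sqrt{n_k}+A\epsilon\le2q_0$, we obtain
$$(t_k-t_0)P_k\le2\eta q_0.\tag{14}$$

*Step 2: the common weight links the two training errors.* Lemma 1(d), applied to $J_k$ at the threshold $t_0$, gives $\sigma_k-S_k\le t_0P_k+2\eta q_0$. By the definition of the thresholds and (8),
$$\frac{t_0S_0}{\sqrt n}=\lambda=\frac{t_kS_k}{\sqrt{n_k}}\ge\frac{t_k}{\sqrt n}\cdot\frac{S_k}{\sigma_k}.$$
Combining these two facts with $\sigma_k\ge1/\sqrt2$ yields
$$1-\frac{t_0}{t_k}S_0\le1-\frac{S_k}{\sigma_k}\le\sqrt2\,\big(t_0P_k+2\eta q_0\big).\tag{15}$$

*Step 3: inequality (15) is impossible.* Suppose first that $t_0\le t_k/2$. Since $S_0\le1+A\epsilon\le3/2$, the left side of (15) is at least $1/4$. Since $t_0\le t_k-t_0$, inequality (14) bounds the right side by $4\sqrt2\,\eta q_0\le12\eta$. This is a contradiction for small $c_0$.

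Suppose instead that $t_0>t_k/2$, and put $W=t_0P_0$. By (13), $W\ge E_0q_0/(16A)>0$. From (12)–(14) and the failure of (11),
$$t_0P_k\le\frac{32A\eta}{E_0}\,W\le\frac W4,\qquad2\eta q_0\le\frac{E_0q_0}{64A}\le\frac W4,\qquad A\epsilon(E_0+\epsilon)\le\frac{E_0q_0}{128A}\le\frac W8 .$$
The right side of (15) is therefore at most $W/\sqrt2$. By Lemma 3(b), the left side is at least $1-S_0\ge7W/8$. This contradiction proves (11). ∎

### 4.2 Proof of Theorem 2

Fix $k$ and $\lambda\in\Lambda$, and condition on the sample $J_k$. The vector $\big(\langle x_i,\widehat\theta_k(\lambda)-\theta^*\rangle\big)_{i\in I_k}$ is distributed as $E_k(\lambda)\,g$, with $g\sim N(0,I_{n/K})$. Let $Q_k(\lambda)$ be the mean held-out squared error on $I_k$, minus $(K/n)\|w_{I_k}\|^2$. Then
$$Q_k(\lambda)=\frac Kn\Big(E_k(\lambda)^2\|g\|^2-2E_k(\lambda)\langle w_{I_k},g\rangle\Big).$$

We have $n/K\ge u/c_1^2$. By Gaussian tail bounds and a union bound over the $K|\Lambda|$ pairs, with probability at least $1-\delta$ every pair satisfies
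$$\big|(K/n)\|g\|^2-1\big|\le\tfrac14,\qquad|\langle w_{I_k},g\rangle|\le C\sqrt u\,\|w_{I_k}\| .$$
Since $\|w_{I_k}\|^2\le3n/(2K)$ and $Ku/n\le\epsilon^2$, it follows that
$$|Q_k(\lambda)-E_k(\lambda)^2|\le\tfrac12E_k(\lambda)^2+C\epsilon^2 .$$

By (6), some $\lambda_*\in\Lambda$ lies in $[4\mu,8\mu]$, and Lemma 2 gives $E_k(\lambda_*)\le C\epsilon$ for all $k$. The weight $\widehat\lambda$ minimizes $\sum_kQ_k$, so $K^{-1}\sum_kE_k(\widehat\lambda)^2\le C\epsilon^2$. For small $c_1$, some fold thus has $E_k(\widehat\lambda)\le C\epsilon\le c_0$. Theorem 1 holds for all weights simultaneously on the event of Lemma 1, so it applies at $\widehat\lambda$. ∎

### 4.3 Proofs of Corollaries 1–3

We return to general $\Sigma$ and $\sigma$. Corollary 1 follows from Theorem 2, (3) and (5), with $\bar\theta=\theta^*$.

For the other corollaries, let $g\sim N(0,I_d)$. The vector $\sqrt{\gamma_u}\,g$ is distributed as $x_1$ plus an independent centered vector. By Jensen's inequality, $\mathbb Ef(x_1)\le\mathbb Ef(\sqrt{\gamma_u}\,g)$ for every convex $f$. Writing $D_I$ for the Gaussian distance when $\Sigma=I$, we obtain
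$$\mathbb E\mathcal R^*(x_1)\le\sqrt{\gamma_u}\,\mathbb E\mathcal R^*(g),\qquad D(\sqrt{\gamma_u}\,t)\le\sqrt\kappa\,D_I(t).\tag{16}$$

For Corollary 2, the expected operator norm of a standard Gaussian matrix is at most $\sqrt{d_1}+\sqrt{d_2}$. Hence $D(\tau)\le1$ by (3) and (16). Let $r$ be the number of indices with $\gamma_us_j^2>\kappa\sigma^2(d_1+d_2)/n$, and let $\bar\theta$ be the rank-$r$ truncation of $\theta^*$. Then $\|\bar\theta-\theta^*\|^2\le\gamma_u\sum_{j>r}s_j^2$, and (5) gives $a=0$ and $\tau^2\Psi^2\le64\kappa r(d_1+d_2)$. The claim follows from (4).

For Corollary 3(a), put $t=\sqrt p+\sqrt{2\log(eG/s)}$. For each block $g_B$ of $g$, Gaussian concentration gives $\mathbb P(\|g_B\|_2>t+h)\le\frac s{eG}e^{-h^2/2}$ for $h\ge0$. Therefore
$$D_I(t)^2\le\sum_B\mathbb E(\|g_B\|_2-t)_+^2\le s.$$

For Corollary 3(b), a union bound gives
$$\mathbb P\big(|g|_{(j)}>4\omega_j+h\big)\le\Big(\frac{2ed}j\Big(\frac j{2d}\Big)^8e^{-h^2/2}\Big)^j\le2^{-j}e^{-h^2/2}.$$
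By rearrangement and Cauchy–Schwarz, $D_I(4)^2\le\sum_j\mathbb E(|g|_{(j)}-4\omega_j)_+^2\le2$.

In both parts, take $\bar\theta=\theta^*$, and substitute (16) and the values of $\Psi$ from Section 2.3 into (4). ∎

### 4.4 Proof of Theorem 3

The construction uses many weak features that absorb noise harmlessly, as in [21]. They are grouped with the signal, and a second group contains only irrelevant features. In this proof, norms of explicit vectors are Euclidean.

Write $\theta=(\beta,\phi,\chi)\in\mathbb R\times\mathbb R^p\times\mathbb R^n$ with $p=n^{10}$. Put $\alpha=1-1/K$, $\zeta=(1+\sqrt\alpha)/2$ and $B=n^{3/4}$, and define
$$\Sigma={\rm diag}(1,\ I_p/p,\ I_n),\qquad\theta^*=(B,0,0),\qquad\mathcal R(\theta)=\sqrt{\beta^2+\|\phi\|^2}+\zeta n^{1/4}\|\chi\| .$$
The candidates are $\lambda_1=n^{-1/2}$ and $\lambda_2=n^{-1/4}$.

For a sample of size $N\in\{\alpha n,n\}$, write the design as $[\,f\ \ F\ \ Z\,]$, and put $H=FF^T$. With probability tending to one, all $K+1$ samples satisfy
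$$\|H-I\|_{\rm op}\le n^{-4},\qquad\|Z\|_{\rm op}\le3\sqrt n,\qquad|\langle f,w\rangle|\le n^{2/3},$$
and each of $\|f\|^2/N$, $\|w\|^2/N$ and $\|Z^Tw\|^2/(nN)$ is $1+o(1)$.

Consider a point with $\varrho=\|(\beta,\phi)\|>0$. Put $\nu=\lambda N/\varrho$, and let $v$ be its residual divided by $\nu$. If the point is a minimizer, then
$$\beta=\langle f,v\rangle,\qquad\phi=F^Tv,\qquad(H+\nu I)v=w+(B-\beta)f-Z\chi,\tag{17}$$
$$\|Z^Tv\|\le\zeta n^{1/4}\varrho.\tag{18}$$
When $\chi=0$, these conditions are also sufficient. If (18) is moreover strict, the minimizer is unique. Indeed, all minimizers share the same residual and penalty, and these then determine $\chi=0$ and the direction and length of $(\beta,\phi)$.

*The accurate fits.* For $\nu\in[0,2]$, solve the linear system (17) with $\chi=0$. Uniformly in $\nu$,
$$B-\beta=\frac{B-f^T(H+\nu I)^{-1}w}{1+f^T(H+\nu I)^{-1}f}=(1+o(1))\frac{(1+\nu)B}N .$$
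It follows that $\|v-w/(1+\nu)\|=o(\sqrt n)$, that $\|\phi\|^2=O(n)$, and that $\varrho=(1+o(1))B$. By continuity, the equation $\nu\varrho=\lambda N$ has a solution $\nu=o(1)$ for $\lambda_1$, and a solution $\nu=N/n+o(1)$ for $\lambda_2$.

The two sides of (18) are $(1+o(1))\sqrt{nN}/(1+\nu)$ and $(1+o(1))\zeta n$. The inequality is thus strict for both weights when $N=\alpha n$, and for $\lambda_2$ when $N=n$. In these cases the squared error is
$$(B-\beta)^2+\|\phi\|^2/p=(1+o(1))\,(1+\nu)^2(n/N)^2\,n^{-1/2}.$$

On the training samples, this is larger for $\lambda_2$ than for $\lambda_1$ by the factor $(1+\alpha)^2+o(1)$. By the formula for $Q_k$ in Section 4.2, the centered held-out errors differ from these squared errors by $O_P(n^{-3/4})$. Hence $\widehat\lambda=\lambda_1$ with probability tending to one, and the first two claims follow.

*The refit.* Let $c_K=(1-\zeta)/20$. Suppose that a full-sample minimizer at $\lambda_1$ has error below $c_K$. Then $|B-\beta|\le c_K$ and $\|\chi\|\le c_K$, so $\varrho\ge B-c_K$ and $\nu=o(1)$. By (17), $\|v-w\|\le(5c_K+o(1))\sqrt n$. This gives $\varrho=(1+o(1))B$ and
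$$\|Z^Tv\|\ge(1-15c_K-o(1))\,n .$$
Since $1-15c_K>\zeta$, this contradicts (18) for large $n$. ∎

## 5 Discussion

For Gaussian covariates, $K$-fold cross-validation with refitting attains the standard error bound of a tuned estimator for every norm. This includes the minimax rates for low-rank and group-sparse regression. Theorem 3 shows that the guarantee cannot be strengthened, for all norms and covariances, to a comparison with the best candidate.

The results have three limitations. Gaussianity is used for the exact constants in Lemma 1(d), so designs such as matrix completion are not covered. The term $Ku/n$ makes Theorem 2 uninformative for leave-one-out cross-validation. Finally, we have treated only the squared loss, with noise independent of the covariates.

## Appendix A: Auxiliary results for Theorem 1

### A.1 Proof of Lemma 1

We use two published results. Let $G$ be a matrix with $N$ rows and i.i.d. $N(0,1)$ entries, and let $g,g'$ be independent standard Gaussian vectors of the appropriate dimensions.

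*Matrix deviation inequality* [13]. For a bounded set $\mathcal A$ and $h\ge0$, with probability at least $1-2e^{-h^2}$,
$$\sup_{\alpha\in\mathcal A}\big|\|G\alpha\|-\sqrt N\|\alpha\|\big|\le C\Big(\mathbb E\sup_{\alpha\in\mathcal A}\langle g,\alpha\rangle+h\sup_{\alpha\in\mathcal A}\|\alpha\|\Big).$$

*Gordon's inequality* [9], in the form given in [18]. For compact sets $\mathcal A,\mathcal B$, a continuous function $f$, and $h\in\mathbb R$,
$$\mathbb P\Big[\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\{\beta^TG\alpha+f(\alpha,\beta)\}<h\Big]\le2\,\mathbb P\Big[\min_{\alpha\in\mathcal A}\max_{\beta\in\mathcal B}\{\|\alpha\|\langle g',\beta\rangle+\|\beta\|\langle g,\alpha\rangle+f(\alpha,\beta)\}\le h\Big].$$
Letting $h\uparrow0$ gives the same comparison with "$<0$" on both sides.

Over all samples, we use $O(n^2)$ deviation bounds at level $C\sqrt u$. Since $e^{-u}\le\delta/n\le1/4$, their total failure probability is at most $\delta$ when $C$ is large enough. Fix a sample, and put $\bar h=\bar\theta-\theta^*$.

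**Two Gaussian events.** Let $g'\sim N(0,I_N)$. With the stated probability, its component along $w$ has length at most $C\sqrt u$, and its orthogonal component has length within $C\sqrt u$ of $\sqrt N$. Thus $g'$ is within $C\sqrt u$ of a vector of length $\sqrt N$ orthogonal to $w$. For all $\rho\ge0$ and unit $v$, it follows that
$$\|w+\rho g'\|\ge\sqrt{N(\sigma_j^2+\rho^2)}-C\rho\sqrt u,\qquad|\langle v,g'\rangle|\le\sqrt N\,b(v)+C\sqrt u.\tag{19}$$

Let $g\sim N(0,I_d)$, and let $d_t(g)$ be the supremum in Definition 2, so that
$$|\langle g,\Delta\rangle|\le t\mathcal R(\Delta)+d_t(g)\|\Delta\|\qquad\text{for all }\Delta.\tag{20}$$
Choose at most $2\sqrt n+1$ points of $T$, starting at its left endpoint, such that $D$ drops by at most one between consecutive points and is at most one at the last. Apply Gaussian concentration to $d_t(g)$ at these points. Both $d_t(g)$ and $D(t)$ are non-negative and non-increasing in $t$, so with the stated probability,
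$$\sup_{t\in T}|d_t(g)-D(t)|\le C\sqrt u,\qquad|\langle g,\bar h\rangle|\le C\epsilon\sqrt u.\tag{21}$$

**Part (a).** Take $\mathcal A=\{\Delta:\mu\mathcal R(\Delta)+\epsilon\|\Delta\|\le1\}$. By (20) and (7), its Gaussian width is at most $\tau/\mu+D(\tau)/\epsilon\le2\sqrt n$. Its radius is at most $1/\epsilon\le\sqrt{n/u}$. The deviation inequality and homogeneity give (a).

**Parts (b) and (c).** The vector $X\bar h$ is distributed as $\|\bar h\|g'$, so (c) follows from (19) and (7). In particular, $|\bar h|_j\le2\epsilon$.

The vector $X^Tw/\|w\|$ is standard Gaussian, and $\|w\|/N\le2/\sqrt n$ by (8). Hence (20) and (21) at $t=\tau$ give
$$|\langle w,X\Delta\rangle|/N\le2\mu\mathcal R(\Delta)+C\epsilon\|\Delta\|.$$
Since $\xi_j=X^T(w-X\bar h)/N$, the remaining contribution to $\langle\xi_j,\Delta\rangle$ is at most $2\epsilon|\Delta|_j$ in absolute value. By (a), this is at most $\mu\mathcal R(\Delta)+C\epsilon\|\Delta\|$ for small $c_0$, which proves (b).

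**Part (d).** Write $\alpha=\theta-\theta^*$, so that $\|y-X\theta\|=\max_{\|v\|=1}\langle v,w-X\alpha\rangle$. Let $\Phi(\alpha)$ be $\sqrt N$ times the supremum over $t\in T$ of the right-hand side in (d). The function $h\mapsto\inf_{t\in T}\{th+D(t)\}$ is finite, concave and upper semicontinuous on $[0,\infty)$, hence continuous. Therefore $\Phi$ is continuous.

Apply Gordon's inequality with $G=-X$ and $f(\alpha,v)=\langle v,w\rangle-\Phi(\alpha)$, where $\alpha$ ranges over a ball and $v$ over the unit sphere. The auxiliary maximum equals
$$\big\|w+\|\alpha\|g'\big\|+\langle g,\alpha\rangle-\Phi(\alpha).$$
On the event (21), inequality (20) gives, for all $t\in T$,
$$\langle g,\alpha\rangle\ge-t\mathcal R(\alpha-\bar h)-(\|\alpha\|+\epsilon)\big(D(t)+C\sqrt u\big).$$
Together with (19) and $\sqrt u\le\epsilon\sqrt N$, this shows that the auxiliary maximum is non-negative for every $\alpha$, once the constant in (d) is large enough. Letting the radius of the ball grow proves (d).

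**Part (e).** Let $C'$ exceed the sum of the constants in (19) and (21), and define
$$t(v)=\min\{t\ge0:\ D(t)\le\sqrt N\,b(v)+C'\sqrt u\}.$$
The map $h\mapsto\min\{t\ge0:D(t)\le h\}$ is finite and convex on $(0,\infty)$, so $t(v)$ is continuous. Also $t(v)\in T$ for small $c_0$. Since $D$ is non-increasing, it suffices to prove that $\mathcal R^*(X^Tv)\ge t(v)$ for all unit $v$.

By Gordon's inequality, applied to $X^T$, it is enough to check that on the events (19) and (21),
$$\max_{\mathcal R(\Delta)\le1}\big\{\langle g,\Delta\rangle+\|\Delta\|\langle g',v\rangle\big\}\ge t(v).$$
If $t(v)=0$, take $\Delta=0$. Otherwise $D(t(v))=\sqrt N\,b(v)+C'\sqrt u$, and so $d_{t(v)}(g)>|\langle g',v\rangle|$. Some unit vector $\Delta$ then satisfies $\langle g,\Delta\rangle-|\langle g',v\rangle|>t(v)\mathcal R(\Delta)$. Dividing by $\mathcal R(\Delta)$ gives the claim.

Finally, $y\neq0$ almost surely, because $w\ne0$ and $X\theta^*$ is either zero or has a density. ∎

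### A.2 Proof of Lemma 2

By (9), $|\widehat\Delta|_j^2+\lambda\langle z,\widehat\Delta\rangle=\langle\xi_j,\widehat\Delta\rangle$. Using (10), Lemma 1(b) and $\lambda-3\mu\ge\lambda/4$, we obtain
$$|\widehat\Delta|_j^2+\frac\lambda4\mathcal R(\widehat\Delta)\le C\,\frac\lambda\mu\,\epsilon\,(\|\widehat\Delta\|+\epsilon).$$
This proves the first claim. If $\lambda\le8\mu$, the same inequality and Lemma 1(a) give
$$\|\widehat\Delta\|\le C\sqrt{\epsilon(\|\widehat\Delta\|+\epsilon)}+C\epsilon(\|\widehat\Delta\|+\epsilon).$$
Hence $\|\widehat\Delta\|\le C\epsilon$ and $|\widehat\Delta|_j\le C\epsilon$. It follows that $E\le C\epsilon$ and $S\le\sigma_j+|\bar h|_j+|\widehat\Delta|_j\le\sigma_j+C\epsilon$. ∎

### A.3 Proof of Lemma 3

The training error of (1) is non-decreasing in $\lambda$, so Lemma 2 at the weight $4\mu$ gives $S\le\sigma_j+C\epsilon$. If $S=0$, then $z=0$ by (9). This forces $\widehat\theta=0$ and hence $y=0$, which is excluded. Thus $S>0$.

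Let $v$ be the residual normalized to unit length, and put $b=b(v)$. By (9), $X^Tv=tz$. Lemma 1(e) therefore gives
$$q\le b+C\epsilon\le2,\tag{22}$$
and in particular $t\in T$.

The residual equals $w-X\bar h-X\widehat\Delta$. Taking its inner product with $v$ gives
$$\sqrt N\,S=\langle v,w\rangle-\langle v,X\bar h\rangle-t\langle z,\widehat\Delta\rangle .$$
Here $\langle v,w\rangle/\sqrt N\le\sigma_j\sqrt{1-b^2}\le\sigma_j-b^2/3$. We bound the other two terms by Lemma 1(c) and (10), using $\|\widehat\Delta\|\le E+\epsilon$, and absorb $\epsilon b\le b^2/12+3\epsilon^2$. The result is
$$S+tP\le\sigma_j-\frac{b^2}4+C\epsilon^2+\frac{3t}\tau\,\epsilon(E+\epsilon).\tag{23}$$

We next show that $t\le12\tau$. Multiplying (23) by $\tau/t$ gives $\tau P\le2\tau/t+3\epsilon(E+\epsilon)$. By Lemma 1(d) at the threshold $\tau$,
$$S\ge\sqrt{\sigma_j^2+E^2}-\frac{2\tau}t-C\epsilon(E+\epsilon)\ge\frac12-\frac{2\tau}t .$$
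On the other hand, $S=\lambda\sqrt N/t\le4\tau/t$. Hence $t\le12\tau$, and (23) becomes
$$S\le\sigma_j-tP-\frac{b^2}4+C\epsilon(E+\epsilon).\tag{24}$$
This proves (b).

Since $\sigma_j\le\sqrt2$, we have $\sqrt{\sigma_j^2+E^2}\ge\sigma_j+E^2/(3+E)$. Comparing (24) with Lemma 1(d) at any $t'\in T$ gives
$$\frac{E^2}{3+E}+\frac{b^2}4\le(t'-t)P+(E+\epsilon)\Big(\frac{D(t')}{\sqrt N}+C\epsilon\Big).\tag{25}$$
This proves (c).

For (a), set $t'=t$ in (25). Together with (22), this gives $b^2/4\le(E+\epsilon)(b+C\epsilon)$. Thus $b\le C(E+\epsilon)$, and so $q\le C(E+\epsilon)$. If $E\ge\epsilon$, the same case of (25) gives
$$\frac{\min\{E,1\}}4\le\frac E{3+E}\le2(q+C\epsilon).$$
If $E<\epsilon$, the second claim in (a) is immediate. ∎
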